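# ON THE DEGENERATE CASE OF A HOMOGENEOUS MODEL FOR CONVEX POLYNOMIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen [*SIAM J. Optim.*, 11 (2000), pp. 380–388] gave two tests for reading primal or dual infeasibility from the homogeneous model for convex optimization when its variable $\kappa$ has a positive limit. If $\kappa$ and the homogenizing variable $\tau$ both tend to zero, the outcome is usually regarded as inconclusive. We analyze this case for convex polynomial data and for all bounded sequences along which $\tau\kappa\to0$ and the residuals are $O(\tau\kappa)$. The ratio $\kappa/\tau$ tends to zero if the problem has an optimal solution, and to infinity otherwise. When $\tau,\kappa\to0$, the objective value obeys an asymptotic identity. Its deviation from the optimal value (from zero, if the problem is unbounded) is asymptotically equal to a fixed linear combination of the complementarity products, divided by $\tau^2$. The coefficients lie in a finite set of rationals determined by the degree and the number of constraints. In particular, for an unbounded quadratically constrained problem with a linear objective and no improving direction, Andersen's two test quantities divided by $\kappa$ converge to dyadic rationals of the correct signs whenever the sequence is also asymptotically central.

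**Key words.** convex programming, homogeneous model, convex polynomials, weak infeasibility

**AMS subject classifications.** 90C25, 90C20, 90C51

## 1. Introduction.

The homogeneous model of Andersen and Ye [2] adds two variables, $\tau$ and $\kappa$, to the optimality conditions of a convex problem. A positive limit of $\tau$ yields an optimal solution with Lagrange multipliers. For a positive limit of $\kappa$, Andersen [1] splits $\kappa$ into two terms. Under a condition on the objective, which he does not need for quadratic data, a positive first term proves primal infeasibility and a positive second term proves dual infeasibility.

A third outcome, $\tau,\kappa\to0$, occurs already for the quadratically constrained problems treated in [1]. Two examples are

$$\min\{-x_1:\ x_1^2\le 0\}\qquad\text{and}\qquad\min\{-x_1:\ x_1^2\le x_2\}.$$

The first has an optimal solution but no multiplier. The second is unbounded but has no improving ray. It is natural to ask how the two terms compare with $\kappa$ when $\kappa$ vanishes, and whether they still say anything about the problem.

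We answer this question for convex polynomial data and bounded sequences whose residuals are $O(\tau\kappa)$. Let $y_i$ and $z_i$ be the multipliers and slacks of the model. We prove that if $\tau,\kappa\to0$, then the objective $c$ satisfies

$$\bar c-c(x/\tau)\ \sim\ \frac{N_0}{\tau^2}\Big(\tau\kappa+\sum_{i=1}^m\big(1-\tfrac1{N_i}\big)y_iz_i\Big).\tag{1.1}$$

Here $\bar c$ is the optimal value, or zero if the problem is unbounded. The number $N_0$ is an even integer, the other $N_i$ are positive integers or $\infty$, and none of them depends on the sequence. Moreover, $\kappa/\tau$ has the exact order $(\tau\kappa)^{\pm1/(2N_0-1)}$, with the plus sign precisely when an optimal solution exists. No constraint qualification is assumed.

The closest earlier work concerns conic problems. The idea of inspecting $\kappa/\tau$ along suitably centered sequences is due to de Klerk, Roos, and Terlaky [8] and Luo, Sturm, and Zhang [10]. In their setting the ratio gives only partial information about the status. Freund [9] relates the behavior of the conic model to the sizes of approximate solutions. Permenter, Friberg, and Andersen [12] resolve the case $\tau=\kappa=0$ by facial reduction, which requires solving further models. In recent nonlinear embeddings this case is classed as pathological [11] or nonconclusive [3]. We know of no earlier identity of the type (1.1), nor of an exact ratio test for convex polynomial or quadratically constrained problems.

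The proof needs estimates for the largest possible slacks of a convex polynomial system. These are akin to Hölder error bounds [6, 14, 15] and serve here only as a tool. They give orders of magnitude, whereas the constants in (1.1) come from differentiating the equations of the model along an arc.

Section 2 introduces the model and the sequences considered. Section 3 proves (1.1). Section 4 applies it to the infeasibility tests and to quadratic constraints, and examines the assumptions.

## 2. The homogeneous model and balanced sequences.

Consider

$$\begin{array}{ll}\text{minimize}&c(x)\\ \text{subject to}&a_i(x)\ge0,\quad i=1,\dots,m,\end{array}\tag{2.1}$$

where $c,-a_1,\dots,-a_m$ are convex and differentiable on $R^n$. Gradients are row vectors. With $L(x,y):=c(x)-y^Ta(x)$, the Wolfe dual is

$$\begin{array}{ll}\text{maximize}&L(x,y)\\ \text{subject to}&\nabla_xL(x,y)=0,\quad y\ge0.\end{array}\tag{2.2}$$

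A *KKT pair* is a feasible point of (2.2) with $a(x)\ge0$ and $y^Ta(x)=0$. An *improving direction* is a vector $v$ such that $\nabla c(x)v\le-1$ and $\nabla a(x)v\ge0$ for all $x$.

For a point $\zeta=(x,z,\tau,y,\kappa)$ with $y,z\ge0$ and $\tau,\kappa>0$, put

$$X:=x/\tau,\qquad Y:=y/\tau,\qquad Z:=z/\tau,\qquad\mu:=\kappa/\tau .$$

The homogeneous model [1, 2] asks for a sequence of such points along which the residual

$$r:=\begin{pmatrix}\tau\nabla_xL(X,Y)^T\\ \tau a(X)-z\\ -\nabla_xL(X,Y)x-y^Ta(X)-\kappa\end{pmatrix}\tag{2.3}$$

tends to zero. We suppress the index of the sequence. We call the sequence *balanced* if $\tau\kappa\to0$ and, for some constant $\Gamma$,

$$\|\zeta\|\le\Gamma,\qquad\|r\|\le\Gamma\tau\kappa.\tag{2.4}$$

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ eventually lies between two positive constants.

Let $g_i:=-a_i$ and $g_0:=c-\bar c$, where the constant $\bar c$ is specified in section 3. Set $Y_0:=1$ and

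$$B_j(u,X):=g_j(u)-g_j(X)-\nabla g_j(X)(u-X)\ \ge0,\qquad j=0,\dots,m.$$

The second part of the following lemma covers the central path and its usual wide neighborhoods. Its proof adapts the monotonicity argument of [2].

**LEMMA 2.1.** (i) *A balanced sequence exists.*

(ii) *Assume there is no half-line on which $c$ is affine and $a$ is constant. Let $\zeta^0$ have $y^0,z^0,\tau^0,\kappa^0>0$ and residual $r^0$, and let $\gamma>0$. Then every sequence satisfying*

$$r=\vartheta r^0,\qquad\gamma\vartheta\le\tau\kappa\le y^Tz+\tau\kappa\le\vartheta/\gamma,\qquad 0<\vartheta\to0,$$

*is balanced.*

*Proof.* (i) For $\delta>0$ let $X$ minimize

$$c(X)+\tfrac\delta2\|X\|^2+\tfrac1{2\delta}\|\max(-a(X),0)\|^2 .$$

Put $Y=\max(-a(X),0)/\delta$, $Z=\max(a(X),0)$, $W=(X,Y)$, $\tau=(1+\|W\|^2)^{-1/2}$, and $\kappa=\delta/\tau$. Then $r=-\delta(x,y,\tau)$, so $\|r\|=\delta=\tau\kappa$. Comparison with $X=0$ gives

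$$(\delta\|W\|)^2\le2\|\nabla c(0)\|\,\delta\|W\|+\|a(0)\|^2,$$

so $\kappa$ stays bounded as $\delta\to0$. The vector $z$ is bounded because $a(X)\le a(0)+\nabla a(0)X$.

(ii) Only boundedness needs proof. Let $w=(x,y,\tau)$ and $p=(0,z,\kappa)$. By (2.3), $w^T(r+p)=0$, and

$$\Delta:=(w-w^0)^T(r+p-r^0-p^0)=\tau\tau^0\sum_{j=0}^m\big(Y_jB_j(X^0,X)+Y_j^0B_j(X,X^0)\big).$$

Expanding the product and using $r=\vartheta r^0$ gives

$$\Delta+w^Tp^0+(w^0)^Tp=w^Tp/\vartheta+\vartheta(w^0)^Tp^0=O(1).$$

Hence $y,z,\tau,\kappa$ and all $\tau B_j(X,X^0)$ are bounded. Since $\tau a(X)=z+O(\vartheta)$, so is $\nabla a(X^0)x$.

Suppose $\|x\|\to\infty$ and $x/\|x\|\to v$ along a subsequence. Then $\nabla a(X^0)v=0$. For $s>0$, convexity gives $B_j(X^0+sv,X^0)\le\lim s\tau B_j(X,X^0)/\|x\|=0$ for all $j$. This contradicts the assumption. □

The following estimates hold uniformly on the set defined by (2.4):

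$$X,Y=O(1/\tau),\qquad\nabla_xL(X,Y)=O(\kappa),\qquad a(X)=Z+O(\kappa),\tag{2.5}$$

$$\mu=-\nabla_xL(X,Y)X-Y^Ta(X)+O(\kappa).\tag{2.6}$$

In particular, $Y^TZ=O(\mu)$. Expanding $L(\cdot,Y)$ at $X$ and using (2.6), we obtain, uniformly in $u\in R^n$,

$$\sum_{j=0}^mY_jg_j(u)=g_0(X)+\mu+\sum_{j=0}^mY_jB_j(u,X)+O\big(\kappa(1+\|u\|)\big).\tag{2.7}$$

Thus, for every fixed feasible $u$,

$$c(X)\le c(u)-\mu+O(\kappa).\tag{2.8}$$

*From now on, except in section 4.3, $c$ and the $a_i$ are polynomials of degree at most $d$.*

**THEOREM 2.2** (Belousov and Klatte). *A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum on that set.*

*Proof.* See [4]. □

**LEMMA 2.3.** *Along every balanced sequence the following hold.*

(i) *If a KKT pair exists, then $\liminf\tau>0$ and $c(X)$ tends to the optimal value. Otherwise $\tau\to0$.*

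(ii) *If (2.1) is infeasible or has an improving direction, then $\liminf\kappa>0$. Otherwise $\kappa\to0$.*

*Proof.* (i) If $(u,y')$ is a KKT pair, then $c(X)\ge c(u)+(y')^Ta(X)\ge c(u)-O(\kappa)$. By (2.8), $\mu=O(\kappa)$, that is, $1/\tau=O(1)$. Hence $\kappa\to0$ and $c(X)\to c(u)$. Conversely, an accumulation point with $\tau>0$ has $\kappa=0$ and yields a KKT pair by (2.5) and (2.6).

(ii) If (2.1) is infeasible, Theorem 2.2 shows that $\inf\{s\ge0: a_i(x)+s\ge0\ \forall i,\ x\in R^n\}$ is positive. If $v$ is an improving direction, then $\nabla_xL(X,Y)v\le-1$. In both cases (2.5) bounds $\kappa$ away from zero.

Conversely, let (2.1) be feasible, and let $\kappa\to\kappa^*>0$ and $x\to x^*$ along a subsequence. Then $\tau\to0$, and $(1-s\tau)u+s\tau X\to u+sx^*$ for all $u$ and $s>0$. Convexity, (2.5), and (2.8) give $c(u+sx^*)\le c(u)-s\kappa^*$ and $a(u+sx^*)\ge a(u)$. So $x^*/\kappa^*$ is an improving direction. □

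We call (2.1) *degenerate* if it is feasible and has neither a KKT pair nor an improving direction. By Lemma 2.3, this is exactly the case in which $\tau,\kappa\to0$ along balanced sequences. By Theorem 2.2, a degenerate problem either has an optimal solution or is unbounded.

## 3. The degenerate case.

Throughout this section (2.1) is degenerate. Let $\bar c$ be its optimal value if that is finite, and let $\bar c=0$ otherwise. Define

$$S:=\{x: g_j(x)\le0,\ j=0,\dots,m\},\qquad I:=\{j: g_j=0\text{ on }S\}.$$

Then $S\neq\emptyset$, and $0\in I$ if and only if (2.1) has an optimal solution. Fix $\bar x$ in the relative interior of $S$, so that $g_j(\bar x)<0$ for $j\notin I$. Let $V$ be the span of $S-\bar x$.

For $j\in I$ the polynomial $g_j$ vanishes on $\bar x+V$. A finite convex function that is constant on a line is constant on every parallel line. Therefore

$$g_j(x+v)=g_j(x)\qquad(j\in I,\ v\in V,\ x\in R^n).\tag{3.1}$$

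### 3.1. The coefficients.

Let $q$ be a convex polynomial of degree at most $d$ with $q(0)=0$ and $\nabla q(0)=0$. Let $\deg(v)$ and $\operatorname{ord}(v)$ be the highest and lowest powers of $s$ occurring in $q(sv)$. If $q(sv)\equiv0$, put $\deg(v)=0$ and $\operatorname{ord}(v)=\infty$. Otherwise both are even integers in $[2,d]$, because $q\ge0$.

The next lemma rests on the weighted homogeneous approximation of convex functions of finite type due to Schulz [13]. We include a proof because we also need it at infinity. All Laurent series below have finite principal part and converge for small $t>0$, and estimates for them refer to $t\downarrow0$.

**LEMMA 3.1.** *For every $k\ge 0$, the sets $\{v:\deg(v)\le k\}$ and $\{v:\operatorname{ord}(v)\ge k\}$ are linear subspaces. Let $h(t)=\sum_lt^lv_l$ be a Laurent series and let $f\ge0$.*

(i) *If $q(h(t))=O(t^{-f})$, then $l\deg(v_{-l})\le f$ for all $l\ge1$.*

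(ii) *If $h(t)\to0$ and $q(h(t))=O(t^f)$, then $l\operatorname{ord}(v_l)\ge f$ for all $l\ge1$.*

*Proof.* The first claim follows from $0\le2q(s(u+v))\le q(2su)+q(2sv)$. The function $q$ is invariant under translation by the subspace $\{\deg=0\}$. Passing to the quotient, we may assume that this subspace is trivial.

(i) Choose a basis $b_1,\dots,b_n$ such that each subspace $\{\deg\le k\}$ is spanned by part of it. Put $k_i=\deg(b_i)$, and in these coordinates let $T_s\xi=(s^{1/k_i}\xi_i)_i$. By convexity,

$$0\le\frac{q(T_s\xi)}s\le\frac1{ns}\sum_iq\big(ns^{1/k_i}\xi_ib_i\big),$$

which is bounded as $s\to\infty$ for each $\xi$. The middle term is a finite sum of powers of $s$ with polynomial coefficients in $\xi$. Hence it converges locally uniformly to a convex polynomial $\tilde q\ge0$ with $\tilde q(T_s\xi)=s\tilde q(\xi)$.

The zero set of $\tilde q$ is convex and contains the origin. It is a subspace because $\tilde q$ is a polynomial, and it is invariant under $T_2$. If it were nontrivial, it would contain an eigenvector of $T_2$, that is, some $\xi\ne0$ supported on $\{i:k_i=k\}$ for a single $k$. By the choice of basis, $\deg(\xi)=k$. Then $\tilde q(\xi)=\lim q(s^{1/k}\xi)/s>0$, a contradiction.

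So $\tilde q$ is positive on the compact set $\sum_i|\xi_i|^{k_i}=1$. Consequently, for some $\delta>0$ and all sufficiently large $\xi$,

$$q(\xi)\ge\delta\sum_i|\xi_i|^{k_i}.\tag{3.2}$$

If $\deg(v_{-l})=k>0$, then $v_{-l}$ has a nonzero coordinate $i$ with $k_i=k$. Thus $t^{-l}=O(|h_i(t)|)$, and (3.2) gives $lk\le f$.

(ii) Repeat the argument with a basis adapted to the subspaces $\{\operatorname{ord}\ge k\}$, with $k_i=\operatorname{ord}(b_i)$, and with $s\to0$. This gives (3.2) for all sufficiently small $\xi$. If $\operatorname{ord}(v_l)=k<\infty$, then $t^l=O(|h_i(t)|)$ for some $i$ with $k_i=k$, whence $lk\ge f$. □

Write

$$g_j(\bar x+h)=g_j(\bar x)+\ell_j(h)+q_j(h),\qquad\ell_j(h):=\nabla g_j(\bar x)h,$$

and let $\deg_j$ and $\operatorname{ord}_j$ refer to $q_j$. We assign labels $N_j$ by two separate procedures. Each runs through stages $M=1,2,\dots$, and "labeled" means labeled by the same procedure before stage $M$.

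The *outer procedure* acts on all indices $j=0,\dots,m$. Let $K_M$ be the set of $v$ such that

$$\ell_j(v)\le0\ \text{ for all }j,\qquad N_j\deg_j(v)\le M\ \text{ for labeled }j,\qquad\deg_j(v)=0\ \text{ for unlabeled }j.$$

Each unlabeled $j$ for which $\ell_j$ does not vanish identically on $K_M$ receives the label $N_j=M$.

The *inner procedure* acts on the indices in $I$. Let $K_M'$ be the set of $v$ such that

$$\ell_j(v)\le0\ \text{ for all }j\in I,\qquad N_j\operatorname{ord}_j(v)>M\ \text{ for labeled }j.$$

Each unlabeled $j\in I$ for which $\ell_j$ vanishes identically on $K'_M$ receives the label $N_j=M$.

Both $K_M$ and $K'_M$ are convex cones by Lemma 3.1. An index labeled by neither procedure has $N_j=\infty$ and $1/N_j=0$. For quadratic data, the outer procedure is similar to the constraint elimination of Caron and Obuchowska [7], and the inner one to the reduction behind the degree of singularity of Wang and Pang [14]. Define

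$$\sigma_j:=\kappa^{1/N_j}\quad(j\in I),\qquad\sigma_j:=\tau^{-1/N_j}\quad(j\notin I).$$

**LEMMA 3.2.** *The outer procedure labels no index of $I$, and the inner procedure labels all of them. Every finite label is a product of at most $m$ even integers from $[2,d]$, the empty product being 1. Moreover:*

(i) *There are $C,\delta>0$ such that for all $\tau,\kappa\in(0,1]$ some point $\hat x$ satisfies $\|\hat x\|\le C/\tau$ and $g_j(\hat x)\le C\kappa-\delta\sigma_j$ for $j=0,\dots,m$.*

(ii) *Let $\tau\asymp t^\alpha$ and $\kappa\asymp t^\beta$ with positive integers $\alpha,\beta$. Let $X(t)$ be a Laurent series with $X=O(1/\tau)$ and $g_j(X)\le O(\kappa)$ for $j=0,\dots,m$. Then the projection of $X-\bar x$ onto $V^\perp$ tends to zero, and $|g_j(X)|=O(\sigma_j)$ for all $j$.*

*Proof.* *Form of the labels.* Let $M\ge2$ and $v\in K'_{M-1}$. Every inner label satisfies

$$N_j\operatorname{ord}_j(v)\ge M.\tag{3.3}$$

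This holds by definition if $N_j<M-1$, and otherwise because $\operatorname{ord}_j(v)\ge2$.

Suppose that $M$ is not of the form $kN_j$, with $k\in[2,d]$ even and $N_j$ an earlier label of the procedure in question. For the outer procedure this gives $K_M\subseteq K_{M-1}$. For the inner one, (3.3) gives $K'_{M-1}\subseteq K'_M$. In either case no label is assigned at stage $M$. So every label above 1 is an even multiple $kN_j$, $k\le d$, of an earlier one. There are only $m+1$ indices, so at most $m$ factors occur.

*The outer point.* For each outer label $M$ choose $u_M\in K_M$ with $\ell_j(u_M)<0$ for all $j$ that receive this label. Put

$$h=\eta\sum_M\tau^{-1/M}u_M,\qquad x'=\bar x+h,\qquad0<\eta\le1.$$

If $j$ has an outer label, then $\ell_j(h)\le\eta\tau^{-1/N_j}\ell_j(u_{N_j})$. Also $\deg_j(u_M)/M\le1/N_j$ for all $M$, so Jensen's inequality gives $q_j(h)\le C\eta^2\tau^{-1/N_j}$. For a small fixed $\eta$ we get $g_j(x')\le-\delta\tau^{-1/N_j}$. If $j$ has no outer label, then $q_j(h)=0$ and $g_j(x')\le g_j(\bar x)$. Hence $x'\in S$, no index of $I$ has an outer label, and $g_j(x')\le-\delta\sigma_j$ for all $j\notin I$.

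*The inner point.* For each $M$ choose $u'_M\in K'_M$ with $\ell_j(u'_M)<0$ for all $j\in I$ still unlabeled after stage $M$. If $M$ exceeds $d$ times every inner label, then $q_j(su_M')\equiv0$ for all labeled $j$. For small $s>0$ the point $\bar x+su'_M$ then lies in $S$, and $g_j$ is negative there for every unlabeled $j\in I$. By the definition of $I$, no such $j$ exists.

Summing over the inner labels $M\ge2$, put

$$h=\eta\sum_M\kappa^{1/M}u'_{M-1},\qquad x''=\bar x+h.$$

For $j\in I$, (3.3) and Jensen's inequality give $q_j(h)\le C\eta^2\sigma_j$. Furthermore $\ell_j(h)\le0$, and $\ell_j(h)\le\eta\sigma_j\ell_j(u'_{N_j-1})$ if $N_j\ge2$. Note that $\sigma_j=\kappa$ if $N_j=1$. So for a small fixed $\eta$ we have $g_j(x'')\le C\kappa-\delta\sigma_j$ for $j\in I$, and $g_j(x'')\le0$ for $j\notin I$. The midpoint of $x'$ and $x''$ proves (i).

*Part (ii) for $j\notin I$.* In this paragraph and the next, indices of $I$ count as having the label $\infty$. Write $X-\bar x=\sum_{l\ge-\alpha}t^lv_l$, and let $f_j\ge0$ be the pole order of $\ell_j(X-\bar x)$. Since $g_j(X)$ is bounded above and $q_j\ge0$, we have $q_j(X-\bar x)=O(t^{-f_j})$, and $\ell_j(v_{-f_j})<0$ if $f_j>0$. It suffices to show that $f_j\le\alpha/N_j$ for all $j$.

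Otherwise choose a violating $j$ with $f:=f_j$ largest, and put $M=\lfloor\alpha/f\rfloor$. Then $1\le M<N_j$. For small $s>0$, the vector $v=\sum_{l\ge f}s^{-l}v_{-l}$ satisfies $\ell_i(v)\le0$ for all $i$, and $\ell_j(v)<0$. Suppose $k=\deg_i(v_{-l})>0$ for some $i$ and some $l\ge f$. Lemma 3.1 gives $f_i\ge kf>f$, so $i$ is not violating. Hence $N_ik\le\alpha/f$, and therefore $N_ik\le M$ and $N_i<M$. By the subspace property, $v\in K_M$. Thus $j$ receives a label by stage $M$, a contradiction.

*Part (ii) for $j\in I$.* If $I=\emptyset$, then $V=R^n$ and there is nothing to prove. Otherwise consider the convex function $h\mapsto\max_{j\in I}g_j(\bar x+h)$ on $V^\perp$. It vanishes at zero. It is positive elsewhere, since a nonpositive value at $h$ puts $\bar x+sh$ in $S$ for small $s>0$. By (3.1), the projection $h(t)$ of $X-\bar x$ onto $V^\perp$ therefore tends to zero, and $g_j(X)=\ell_j(h)+q_j(h)$ for $j\in I$.

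Write $h=\sum_{l\ge1}t^lv_l$. Let $f_j$ be the minimum of $\beta$ and the vanishing order of $\ell_j(h)$. Then $q_j(h)=O(t^{f_j})$, and $\ell_j(v_{f_j})<0$ if $f_j<\beta$. It suffices to show that $f_j\ge\beta/N_j$ for $j\in I$.

Otherwise choose a violating $j$ with $M:=N_j$ smallest. For small $s>0$, the vector $v=\sum_{l<\beta/M}s^lv_l$ satisfies $\ell_i(v)\le0$ for all $i\in I$, and $\ell_j(v)<0$. If $i\in I$, $N_i<M$, and $l<\beta/M$, then Lemma 3.1 gives

$$N_i\operatorname{ord}_i(v_l)\ge N_if_i/l\ge\beta/l>M.$$

Hence $v\in K'_M$. But $\ell_j$ vanishes on $K'_M$, a contradiction. □

### 3.2. The main theorem.

We use the curve selection lemma [5, Proposition 8.1.13]. It states that for every point in the closure of a semialgebraic set there is a real analytic curve that passes through the point at $t=0$ and lies in the set for small $t>0$.

**THEOREM 3.3.** *Let (2.1) be a degenerate problem with convex polynomial data, and let $N_0,\dots,N_m$ be its labels. Then $N_0$ is finite and even. Along every balanced sequence,*

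$$\frac\kappa\tau\asymp\begin{cases}(\tau\kappa)^{1/(2N_0-1)}&\text{if (2.1) has an optimal solution,}\\ (\tau\kappa)^{-1/(2N_0-1)}&\text{if (2.1) is unbounded,}\end{cases}\tag{3.4}$$

*and*

$$\bar c-c(x/\tau)\ \sim\ \frac{N_0}{\tau^2}\Big(\tau\kappa+\sum_{i=1}^m\big(1-\tfrac1{N_i}\big)y_iz_i\Big).\tag{3.5}$$

*Proof.* Relation (3.4) is equivalent to $\mu\asymp\sigma_0$. Let $\mathcal B$ be the semialgebraic set of points with $y,z\ge0$ and $\tau,\kappa>0$ that satisfy (2.4). By an *arc* we mean a curve $\zeta(t)$, analytic at $t=0$, with $\zeta(t)\in\mathcal B$ for small $t>0$ and $\tau(0)=\kappa(0)=0$. We first prove both relations along arcs.

On an arc, $\tau\asymp t^\alpha$ and $\kappa\asymp t^\beta$ for positive integers $\alpha,\beta$, and $\kappa=o(\mu)$. The quantities $X,Y,Z$, and all polynomials in them, are Laurent series. Let $\partial=t\,d/dt$. Every scalar Laurent series $\varphi$ satisfies $\partial\varphi=O(|\varphi|)$, and for every real $e$,

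$$\varphi=O(t^e)\quad\Longrightarrow\quad\partial\varphi=e\varphi+o(t^e).\tag{3.6}$$

Put $Z_0:=-g_0(X)$ and $\rho_j:=Z_j+g_j(X)$, so that $\rho_0=0$ and $\rho_j=O(\kappa)$. Abbreviate

$$G:=\nabla_xL(X,Y)=\sum_{j=0}^mY_j\nabla g_j(X).$$

*Step 1: $Z_0\asymp\mu$.* By (2.8) with $u=\bar x$, we have $Z_0\ge(1-o(1))\mu$. In particular, Lemma 3.2(ii) applies to $X$, and

$$Z_j=O(\sigma_j),\qquad j=0,\dots,m.\tag{3.7}$$

If an optimal solution exists, then $0\in I$, and (3.7) gives $Z_0\to0$. If the problem is unbounded, then $Z_0\to\infty$, because (2.8) holds for every feasible $u$. In both cases the leading exponent of $Z_0$ is nonzero, so $Z_0\asymp|\partial Z_0|$. The chain rule, (2.5), and $Y^TZ=O(\mu)$ give

$$\partial Z_0=-G\,\partial X+\sum_{i=1}^mY_i(\partial\rho_i-\partial Z_i)=O(\mu).$$

*Step 2: bounds on the multipliers.* Insert the point $\hat x$ of Lemma 3.2(i) in (2.7). By Step 1, the right-hand side is at least $-O(\mu)$. The left-hand side is at most $O(\mu)-\delta\sum_jY_j\sigma_j$. Hence

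$$Y_j\sigma_j=O(\mu),\qquad j=0,\dots,m.\tag{3.8}$$

For $j=0$, this and (3.7) prove $\mu\asymp\sigma_0$. Since $Z_0\asymp\sigma_0$ tends to $0$ or $\infty$, the label $N_0$ is finite. The value $N_0=1$ would force $\tau\asymp1$ or $\kappa\asymp1$. So $N_0$ is even, by Lemma 3.2.

Next, (2.7) with $u=\bar x$ gives $Y_jB_j(\bar x,X)=O(\mu)$ for all $j$. By convexity,

$$\nabla g_j(X)v\le g_j(\bar x+v)-g_j(\bar x)+B_j(\bar x,X)$$

for every unit vector $v$, so $\|\nabla g_j(X)\|\le O(1)+B_j(\bar x,X)$. For $j\notin I$ we have $\sigma_j\ge1$, and (3.8) yields

$$Y_j=O(\mu),\qquad Y_j\nabla g_j(X)=O(\mu)\qquad(j\notin I).\tag{3.9}$$

*Step 3: two separate identities.* Let $h$ be the projection of $X-\bar x$ onto $V^\perp$. Since $h\to0$, also $\partial h\to0$. By (3.1) and (3.9),

$$\sum_{j\in I}Y_j\,\partial[g_j(X)]=\Big(G-\sum_{j\notin I}Y_j\nabla g_j(X)\Big)\partial h=o(\mu).\tag{3.10}$$

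The same sum taken over all $j$ equals $G\,\partial X$. By (3.6), $\partial X=-\alpha X+o(1/\tau)$. Therefore

$$\sum_{j\notin I}Y_j\,\partial[g_j(X)]=-\alpha GX+o(\mu).\tag{3.11}$$

We now evaluate each term from $g_j(X)=\rho_j-Z_j$. Apply (3.6) to $\rho_j=O(t^\beta)$ and to $Z_j=O(\sigma_j)$. After multiplication by $Y_j$, both error terms are $o(\mu)$, by (2.5) and (3.8). Moreover, $Y_j\rho_j=o(\mu)$ for $j\notin I$, by (3.9). Thus

$$Y_j\,\partial[g_j(X)]=\begin{cases}\beta\,(Y_j\rho_j-Y_jZ_j/N_j)+o(\mu),&j\in I,\\ \alpha\,Y_jZ_j/N_j+o(\mu),&j\notin I.\end{cases}$$

The factor $\beta$ cancels from (3.10), and $\alpha$ cancels from (3.11). We obtain

$$\sum_{i=1}^mY_i\rho_i=\sum_{j\in I}\frac{Y_jZ_j}{N_j}+o(\mu),\qquad-GX=\sum_{j\notin I}\frac{Y_jZ_j}{N_j}+o(\mu).$$

Since $a_i(X)=Z_i-\rho_i$, substitution in (2.6) gives

$$\mu=\frac{Z_0}{N_0}-\sum_{i=1}^m\Big(1-\frac1{N_i}\Big)Y_iZ_i+o(\mu).$$

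The last sum is nonnegative, so (3.5) holds along the arc.

*Step 4: from arcs to sequences.* Take a balanced sequence in $\mathcal B$. By Lemma 2.3, $\tau,\kappa\to0$. Let $\omega$ be a semialgebraic function on $\mathcal B$, and let $\omega^*\in[-\infty,\infty]$ be one of its accumulation values along the sequence. The curve selection lemma, applied to the bounded graph of $\omega/(1+|\omega|)$, gives an arc along which $\omega\to\omega^*$.

In particular an arc exists, so $N_0$ is finite and even. Taking $\omega=\mu/\sigma_0$ shows that neither $0$ nor $\infty$ is an accumulation value, which proves (3.4). Taking for $\omega$ the quotient of the two sides of (3.5) shows that its only accumulation value is 1. □

When an optimal solution exists, (3.5) says that $c(x/\tau)$ approaches the optimal value from below, with an error of exact order $\kappa/\tau$. Adding the right-hand side of (3.5) to $c(x/\tau)$ reduces the error to $o(\kappa/\tau)$.

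## 4. Applications.

### 4.1. The infeasibility tests.

The two quantities tested in [1, Lemma 2.3] are

$$P:=\big(\nabla a(X)X-a(X)\big)^Ty,\qquad D:=-\nabla c(X)x.$$

After division by $\kappa$, they remain valid tests even if $\kappa\to0$.

**COROLLARY 4.1.** *Let (2.1) have convex polynomial data, and take any balanced sequence.*

(i) *If (2.1) has an optimal solution, then $\kappa/\tau\to0$, the constraint violation of $x/\tau$ tends to zero, and $c(x/\tau)$ tends to the optimal value.*

(ii) *Otherwise $\kappa/\tau\to\infty$ and $(P+D)/\kappa\to1$. In this case (2.1) is infeasible if $\limsup P/\kappa>0$, and (2.2) is infeasible if $\limsup D/\kappa>0$.*

*Proof.* Part (i) and the limit of $\kappa/\tau$ in (ii) follow from (2.5), Lemma 2.3, and Theorem 3.3. In case (ii), $\tau\to0$, and the last row of (2.3) gives $P+D=\kappa+O(\tau\kappa)$. We also have $c(X)\ge-O(\mu)$. This follows from (3.5) if the problem is degenerate, and from $c(X)\ge c(0)+\nabla c(0)X$ if $\liminf\kappa>0$.

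Suppose $u$ is feasible for (2.1). By concavity and (2.5),

$$P/\tau\le Y^T\nabla a(X)u=\nabla c(X)u+O(\kappa).$$

For fixed $s>1$, convexity gives

$$s\nabla c(X)u\le c(su)-c(X)-D/\tau\le c(su)+C\mu+P/\tau,$$

with $C$ independent of $s$. Since $\mu\to\infty$, we get $\limsup P/\kappa\le C/(s-1)$. Letting $s\to\infty$ gives $\limsup P/\kappa\le0$.

Suppose $(u,y')$ is feasible for (2.2). Then $c(X)\ge L(u,y')+(y')^Ta(X)\ge-O(1)$. Hence $D/\tau\le c(0)-c(X)\le O(1)$, and $\limsup D/\kappa\le0$. □

### 4.2. Quadratically constrained problems.

As in [1], let

$$c(x)=\tfrac12x^TQ^0x+c^Tx,\qquad a_i(x)=\tfrac12x^TQ^ix+a_{i:}x-b_i,\tag{4.1}$$

where $Q^0$ and $-Q^1,\dots,-Q^m$ are symmetric positive semidefinite. The assumption of Lemma 2.1(ii) then says that the matrices $Q^j$ and the rows $a_{i:}$ have no common nonzero null vector.

All finite labels are now powers of two. At a stage $M=2^l$, the degree conditions defining $K_M$ reduce to $Q^jv=0$ for the unlabeled $j$. The order conditions defining $K'_M$ reduce to $Q^jv=0$ for the labeled $j$. Given $\bar x$, the labels can therefore be found by linear programming.

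Call a sequence *asymptotically central* if $y_iz_i/(\tau\kappa)\to1$ for every $i$.

**COROLLARY 4.2.** *Let the problem with data (4.1) be degenerate. Then $N_0=2^l$ with $1\le l\le m$. Along every balanced sequence,*

$$\frac{\log\tau}{\log(\tau\kappa)}\to\begin{cases}\dfrac{2^l-1}{2^{l+1}-1}\in\{\frac13,\frac37,\frac7{15},\dots\}&\text{if an optimal solution exists,}\\[2mm] \dfrac{2^l}{2^{l+1}-1}\in\{\frac23,\frac47,\frac8{15},\dots\}&\text{if the problem is unbounded.}\end{cases}$$

*If the sequence is also asymptotically central, then*

$$\frac\tau\kappa\big(\bar c-c(x/\tau)\big)\to\nu:=N_0\Big(m+1-\sum_{i=1}^m\frac1{N_i}\Big).$$

*Here $\nu\ge2$ is a dyadic rational from a finite set depending only on $m$. If, in addition, the problem is unbounded and $Q^0=0$, then*

$$-\frac{c^Tx}\kappa\to\nu,\qquad\frac1\kappa\Big(b^Ty+\sum_{i=1}^m\frac{y_i\,x^TQ^ix}{2\tau^2}\Big)\to1-\nu\le-1.\tag{4.2}$$

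*Proof.* Apply Lemma 3.2 and Theorem 3.3 with $d=2$. The two quantities in (4.2) are $D/\kappa$ and $P/\kappa$, and their sum tends to 1. □

Thus the limits in (4.2) do not depend on the starting point, and they depend on the data only through the labels.

As an example, take even integers $k_1,\dots,k_m\in[2,d]$ and consider

$$\text{minimize }-x_1\quad\text{subject to}\quad x_{i+1}-x_i^{k_i}\ge0,\quad i=1,\dots,m.\tag{4.3}$$

This problem is degenerate and unbounded. The outer procedure gives $N_m=1$ and $N_{i-1}=k_iN_i$. If $x_{m+1}$ is replaced by the constant 0, the problem is degenerate and solvable, and the inner procedure gives the same labels. Hence the bound $N_0\le d^m$ is attained in both cases when $d$ is even.

For quadratic constraints in (4.3) we find

$$\nu=(m-1)2^m+2=2,\ 6,\ 18,\ 50,\ \dots$$

The case $m=1$ gives the two examples of the introduction.

### 4.3. The assumptions.

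Some link between the residuals and $\tau\kappa$ is needed. If $\tau,\kappa,r\to0$, then $\kappa$ can be replaced by $\tau^2$ or by $\sqrt\tau$, and the residual still tends to zero. Asymptotic feasibility alone therefore says nothing about $\kappa/\tau$.

The polynomial assumption cannot simply be dropped either. Consider the balanced sequences constructed in Lemma 2.1(i), for which $\kappa/\tau=\delta(1+\|X\|^2+\|Y\|^2)$.

For $c=0$ and $a(x)=-e^{-x}$, we have $\delta^2X=e^{-2X}$ and $Y^2=X$. Thus $X\sim\log(1/\delta)$ and $\kappa/\tau\to0$, although the problem is infeasible.

For the semialgebraic data $c(x)=\sqrt{1+x^2}-x$ and $a(x)=1$, we have $Y=0$ and $X\sim(2\delta)^{-1/3}$. Again $\kappa/\tau\to0$, although there is no optimal solution and the dual is infeasible.

Finally, the results are asymptotic and give no finite stopping rule. By (3.4) and (4.3), the ratio $\kappa/\tau$ can move as slowly as $(\tau\kappa)^{\pm1/(2d^m-1)}$ for even $d$.
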